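# UNIFORM BOUNDS FOR THE TAIL PROBABILITY OF KOLMOGOROV–SMIRNOV STATISTICS WITH ESTIMATED PARAMETERS

Claude

*Autonomous unpublished manuscript*

We determine when the Dvoretzky–Kiefer–Wolfowitz inequality survives the fitting of an exponential family by maximum likelihood. Let $\hat D_n^+$ be the one-sided Kolmogorov–Smirnov statistic for the fitted distribution, set to zero if the estimate does not exist. For $\lambda\ge2$, the supremum of $P(\hat D_n^+>\lambda)$ over all sample sizes and all correctly specified $d$-parameter exponential families has the exact order

$$e^{-2\lambda^2}\quad(d=1),\qquad(\log\lambda)\,e^{-2\lambda^2}\quad(d=2),\qquad 1\quad(d\ge3).$$

A bound $Ce^{-2\lambda^2}$ holds in every dimension if the natural parameter space is open and the sufficient statistics have uniformly bounded skewness.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a member of the exponential family

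$$P_\theta(dx)=\exp[\theta\cdot T(x)-\psi(\theta)]\,\mu(dx),\qquad\theta\in\Theta\subset\mathbb R^d .$$

Here $\Theta$ is the interior of $\{\psi<\infty\}$, and no nonzero linear combination of the coordinates of $T$ is almost surely constant. The sample space, $\mu$ and $T$ are otherwise arbitrary. Let $U$ be any real statistic; for real observations one usually takes $U(x)=x$. Write $F_\theta(t)=P_\theta(U\le t)$, and let $F_n$ be the empirical distribution function of $U(X_1),\dots,U(X_n)$. A standard test of fit of the family uses

$$\hat D_n^+=\sqrt n\,\sup_t\,\bigl(F_n(t)-F_{\hat\theta}(t)\bigr),$$

where $\hat\theta\in\Theta$ solves the likelihood equation $\nabla\psi(\hat\theta)=n^{-1}\sum T(X_i)$. If there is no solution we put $\hat D_n^+=0$. Replacing $U$ by $-U$ gives the other one-sided statistic, so doubling the upper bounds below covers the two-sided one.

We ask whether $\hat D_n^+$ obeys the same universal tail bound as the statistic for a fully specified distribution. The answer depends on the number of parameters.

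**THEOREM 1.** *If $d=1$, then for every family, every $U$, $\theta$, $n$ and every $\lambda>0$,*

$$P_\theta\{\hat D_n^+>\lambda\}\le64\,e^{-2\lambda^2}.$$

**THEOREM 2.** *There are absolute constants $c,C>0$ such that, for every $\lambda\ge2$,*

$$c\,(\log\lambda)\,e^{-2\lambda^2}\le\sup P_\theta\{\hat D_n^+>\lambda\}\le C\,(\log\lambda)\,e^{-2\lambda^2},$$

*where the supremum is over all two-parameter families and all $U$, $\theta$ and $n$.*

**THEOREM 3.** *There is a single three-parameter family on the positive integers, with $\Theta=\mathbb R^3$ and $U(x)=x$, such that for every $\zeta<1$*

$$\lim_{n\to\infty}\ \sup_\theta P_\theta\{\hat D_n^+>\sqrt n\,\zeta\}=1 .$$

The order in Theorem 1 is exact, because taking $T$ normal and independent of $U$ gives back the classical statistic. Adjoining independent normal coordinates extends the failure in Theorem 3 to all $d\ge3$. A moment condition restores the classical bound.

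**THEOREM 4.** *Suppose that $\{\psi<\infty\}$ is open and that, for some $\gamma\ge1$,*

$$|E_\theta(v\cdot T-E_\theta\,v\cdot T)^3|\le2\gamma\,(\operatorname{Var}_\theta v\cdot T)^{3/2}\qquad(\theta\in\Theta,\ v\in\mathbb R^d).$$

*Then $P_\theta\{\hat D_n^+>\lambda\}\le C(d,\gamma)\,e^{-2\lambda^2}$ for all $U$, $\theta$, $n$ and $\lambda>0$.*

This applies, for example, to the multivariate normal family with unknown mean and covariance, since quadratic polynomials in normal variables have bounded skewness.

For a known distribution, the bound $Ce^{-2\lambda^2}$ is due to Dvoretzky, Kiefer and Wolfowitz (1956). Hu (1985) obtained $C=2\sqrt2$ by changing measure within an exponential family, following Siegmund (1982). Massart (1990) obtained $C=1$ under a mild restriction on $\lambda$, which Reeve (2024) removed.

With estimated parameters, the null distribution depends on the family and in general on $\theta$. The limit theory was developed by Kac, Kiefer and Wolfowitz (1955) and Durbin (1973). Together with the inequality of Anderson (1955), it shows that the classical two-sided critical values are asymptotically conservative at a fixed $\theta$. Finite-sample tables and formulas exist for particular models, such as the normal (Lilliefors, 1967) and the exponential (Durbin, 1975). General finite-sample bounds for maximum likelihood, such as those of Wong and Shen (1995) and Golubev and Spokoiny (2009), impose entropy or smoothness conditions on the model and do not address the sharp exponent for $\hat D_n^+$. We know of no earlier inequality with this exponent that is uniform over exponential families, even for $d=1$.

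## 2. Proof of Theorems 1 and 4

We may assume that the true parameter is $0$ and that $\mu=P_0=P$. We also write $P$ and $E$ for probability and expectation under the true law of the sample. Put $\zeta=\lambda/\sqrt n$. Only $\zeta\le1$ needs to be considered.

Let $\ell_\theta=\theta\cdot T-\psi(\theta)$, $p_\theta=e^{\ell_\theta}$ and $K(\theta)=n\int\ell_\theta\,dP_\theta$. For a signed measure write $\|\nu\|=\sup_A|\nu(A)|$. We shall use

$$2\|P_\theta-P\|^2\le\frac{K(\theta)}n,\qquad\int(\sqrt{p_\theta}-1)^2dP\le\frac{K(\theta)}n,\qquad\int(\ell_\theta-1)_+\,dP_\theta\le\frac{K(\theta)}n.\tag{1}$$

The first two are the standard Pinsker and Hellinger inequalities. The third holds because $K(\theta)/n$ is the $P$-integral of the nonnegative function $p_\theta(\ell_\theta-1)+1$.

For a probability $Q$ with a positive density $q$ relative to $P$, define

$$\Lambda(Q)=\sum_i\log q(X_i),\qquad Y_t(Q)=4n\zeta\,[F_n(t)-Q(U\le t)-\zeta],$$

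$$Y(Q)=\sup_tY_t(Q),\qquad Y(Q,c)=Y(Q)-3\,(c-\Lambda(Q))_+ .$$

We write $\theta$ for $P_\theta$ in these expressions. The event of interest is $\{Y(\hat\theta)>0\}$, and the likelihood equation gives $\Lambda(\hat\theta)=K(\hat\theta)$. The function $Y_t$ is affine in $Q$ and has Lipschitz constant $4n\zeta$ for $\|\cdot\|$.

For a sample from any known distribution function $F$ and any $z\ge0$, Corollary 2 of Reeve (2024) gives

$$\Pr\{\sup_t(F_n(t)-F(t))>z\}\le\exp(-2nz^2-\tfrac49nz^4).\tag{2}$$

Taking $z=\zeta+x/(4n\zeta)$ yields

$$Q^n\{Y(Q)>x\}\le e^{-2\lambda^2-x}\qquad(x\in\mathbb R).\tag{3}$$

When $z<0$ this is trivial, since the right side exceeds 1. The penalty in $Y(Q,c)$ lets us transfer (3) from $Q$ to $P$.

**LEMMA 1.** *For all real $c$ and $x$, $\ P\{Y(Q,c)>x\}\le\frac32e^{-2\lambda^2-c-x}$.*

**PROOF.** On this event $Y=Y(Q)>x$ and $\Lambda(Q)>c-(Y-x)/3$. By a change of measure and (3), its probability is at most

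$$e^{-c}E_Q[e^{(Y-x)/3};\,Y>x]\le e^{-2\lambda^2-c-x}\Bigl(1+\int_0^\infty\tfrac13e^{y/3-y}\,dy\Bigr).\qquad\square$$

For a convex combination $\theta=\sum w_i\theta_i$ of points of $\Theta$, call $g=n[\sum w_i\psi(\theta_i)-\psi(\theta)]\ge0$ its *gap*.

**LEMMA 2.** *For such a combination,*

$$\Lambda(\theta)=\sum w_i\Lambda(\theta_i)+g,\qquad\Bigl\|P_\theta-\sum w_iP_{\theta_i}\Bigr\|\le g/n.\tag{4}$$

*If moreover $\theta=\hat\theta$, $\Lambda(\hat\theta)\ge c$ and $Y(\hat\theta)>0$, then $Y(\theta_i,c)>-7g$ for some $i$.*

**PROOF.** We have

$$e^{-g/n}p_\theta=\prod p_{\theta_i}^{w_i}\le\sum w_ip_{\theta_i}.\tag{5}$$

The equality gives the first part of (4). The inequality shows that the distance in (4) is at most $1-e^{-g/n}$.

Now let $\theta=\hat\theta$ and $z_i=\Lambda(\hat\theta)-\Lambda(\theta_i)$. Since $\hat\theta$ maximizes the likelihood, $z_i\ge0$, and so $z_i\ge(c-\Lambda(\theta_i))_+$. By (4), $\sum w_iz_i=g$ and $\sum w_iY(\theta_i)>-4g$. Hence $\sum w_iY(\theta_i,c)>-7g$. $\square$

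We now cut the parameter space into shells according to the value of $K$, as is usual in likelihood theory.

**PROOF OF THEOREM 1.** It suffices to work on the event that $\hat\theta$ lies in a fixed compact interval $\Theta'\subset\Theta$ around $0$, and then let $\Theta'$ increase.

Since $K'(\theta)=n\theta\psi''(\theta)$, we can divide the positive half of $\Theta'$ at points $0=\theta_0<\theta_1<\cdots$ with $K(\theta_j)=j/7$. The last point is the endpoint of $\Theta'$, where $K$ may be smaller. On $[a,b]=[\theta_{j-1},\theta_j]$, comparison of $\psi$ with its tangent at $b$ shows that every gap is at most

$$n[\psi(a)-\psi(b)+(b-a)\psi'(b)]=K(b)-K(a)-na[\psi'(b)-\psi'(a)]\le1/7 .$$

If $\hat\theta\in[a,b]$, then $\Lambda(\hat\theta)\ge(j-1)/7$. Also, $Y(Q,c)$ is nonincreasing in $c$. By Lemma 2, if $\hat\theta\ge0$ and $Y(\hat\theta)>0$, then either $Y(P)>-1$ or $Y(\theta_j,(j-1)/7)>-1$ for some $j\ge1$. The negative half is treated in the same way. By (3) and Lemma 1 the total probability is at most

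$$e\Bigl(1+\frac3{1-e^{-1/7}}\Bigr)e^{-2\lambda^2}<64\,e^{-2\lambda^2}.\qquad\square$$

**PROOF OF THEOREM 4.** In this proof constants depend only on $d$ and $\gamma$. Since $\lambda^2\le n$, we may assume that $n$ is large.

Put $|v|_\theta^2=\operatorname{Var}_\theta(v\cdot T)$, and let $B(\theta,\rho)$ be the ball of radius $\rho$ about $\theta$ in this norm. The hypothesis says that $\gamma^2\psi$ is self-concordant. By Nesterov and Nemirovskii (1994, Theorem 2.1.1), $B(\theta,1/(2\gamma))\subset\Theta$, and at every point of this ball the local norm is within a factor 2 of $|\cdot|_\theta$. For $\rho\le1/(4\gamma)$, the ball $B(\theta,\rho)$ can therefore be covered by $C(1+\rho\sqrt n)^d$ simplices of diameter at most $n^{-1/2}$, on which all gaps are at most 2.

Fix $\theta\ne0$ with $K(\theta)\le k$, where $k\ge1$, and set $\sigma(u)=|\theta|_{u\theta}$. Then

$$|(1/\sigma)'|\le\gamma,\qquad\sigma(u)\ge\frac{\sigma(0)}{1+\gamma u\sigma(0)},\qquad\frac{K(\theta)}n=\int_0^1u\sigma(u)^2du\ge\frac{\sigma(0)^2}{2(1+\gamma\sigma(0))^2}.$$

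If $k<n/(50\gamma^2)$, it follows that $\sigma(0)\le\min\{1/(4\gamma),2\sqrt{k/n}\}$. So $Ck^{d/2}$ of our simplices cover $\{K\le k\}$.

Suppose $k\ge n/(50\gamma^2)$. For $u\le1/(2\gamma\sigma(0))$ we have $\sigma(u)\le2\sigma(0)$, and for larger $u$ we have $u\sigma(u)\ge1/(3\gamma)$. Hence

$$\int_0^1\sigma(u)\,du\le1/\gamma+3\gamma k/n.$$

Thus $\theta$ is reached from $0$ in $C(1+k/n)$ steps, each of norm at most $1/(16\gamma)$ at its starting point. A step from $B(\theta',1/(8\gamma))$ ends in $B(\theta',1/(4\gamma))$, which is covered by $C$ balls of radius $1/(8\gamma)$. By induction, $\{K\le k\}$ is covered by $C^{1+k/n}$ such balls. Each needs at most $Cn^{d/2}\le Ck^{d/2}$ simplices.

Apply Lemmas 1 and 2 to the vertices, on each event $\{k-1\le K(\hat\theta)<k\}$. We obtain

$$P\{Y(\hat\theta)>0\}\le e^{-2\lambda^2}\sum_{k\ge1}C^{1+k/n}k^{d/2}e^{-k},$$

and the sum is bounded for large $n$. $\square$

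## 3. Proof of Theorem 2

In two dimensions we cover lines instead of whole shells. We choose a supply of lines that the segment from $0$ to $\hat\theta$ must cross, and use the likelihood at the crossing points.

Constants in this section are absolute. For the upper bound we may assume that $\lambda$ is large, and hence that $n\ge\lambda^2$ is large. As before, we restrict $\hat\theta$ to a compact convex neighborhood $\Theta'\subset\Theta$ of $0$. Put

$$\kappa=10\log n,\qquad G_k=\{\theta\in\Theta':K(\theta)\le k\}.$$

On $[0,1]$ the function $\Lambda_u=\Lambda(u\hat\theta)$ is concave and nondecreasing, $\Lambda_0=0$, and

$$\Lambda_u-K(u\hat\theta)=u\,\frac{d\Lambda_u}{du}\ge0.\tag{6}$$

We also need the following fact.

$$\text{For }1\le k\le\kappa+1,\text{ a convex combination of at most four points of }G_k\text{ has gap at most }Ck.\tag{7}$$

Indeed, the weighted arithmetic and geometric means of positive numbers $p_i$ differ by at most $C\max_i(\sqrt{p_i}-1)^2$. If all $p_i\in[\frac12,2]$ this is Taylor's formula, and otherwise it follows on bounding the difference by $\max p_i$. Integrating and using (1) and (5) gives $1-e^{-g/n}\le Ck/n$, which implies (7).

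Define

$$W(Q,c)=\bigl(Y(Q,c)+B(1+\zeta\kappa)\bigr)_+ .$$

The absolute constant $B$ is chosen large enough to absorb the errors $C(1+\zeta\kappa)$ in the deterministic estimates below. Those estimates do not involve $B$. The quartic term in (2) makes this allowance harmless.

**LEMMA 3.** *For every $Q$, every $c$ and every measurable $f\ge0$,*

$$EW(Q,c)\le Ce^{-2\lambda^2-c},\qquad E\Bigl[W(Q,c)\sum_if(X_i)\Bigr]\le Ce^{-2\lambda^2-c}\,n\!\int f\,dQ .$$

**PROOF.** Let $r=B(1+\zeta\kappa)$ and $Y'=(Y(Q)+r)_+$. Replacing $X_1$ by an independent copy changes $Y(Q)$ by at most 4. For large $\lambda$ we have $(r+4)/(4n\zeta)\le\zeta/2$. So (2) gives, for $x\ge0$,

$$Q^n\{Y'>x\mid X_1\}\le\exp(-2\lambda^2-x+r+4-n\zeta^4/36)\le Ce^{-2\lambda^2-x}.$$

The last step uses $\zeta\kappa\le C(n\zeta^4)^{1/4}$. Also $W(Q,c)e^{-\Lambda(Q)}\le e^{-c}Y'e^{Y'/3}$. Therefore

$$E[f(X_1)W(Q,c)]\le e^{-c}E_Q[f(X_1)Y'e^{Y'/3}]\le Ce^{-2\lambda^2-c}\int f\,dQ,$$

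which gives both assertions. $\square$

We split the event $\{Y(\hat\theta)>0\}$ according to the size of the likelihood ratio. The upper bound in Theorem 2 is the sum of the next two estimates.

**LEMMA 4.** $P\{Y(\hat\theta)>0,\ \Lambda(\hat\theta)>\kappa\}\le Ce^{-2\lambda^2}$.

**PROOF.** *A fixed line.* For a line $L$ in the parameter plane, let $E_k(L)$ be the event that some $\theta\in L\cap G_k$ has $\Lambda(\theta)\ge k-1$ and $Y(\theta)\ge-36$. We first show that

$$P(E_k(L))\le Cn^2e^{-7k/8}e^{-2\lambda^2}.\tag{8}$$

Let $v$ be a direction of $L$, and let $H_\theta$ be the distribution function of $v\cdot T$ under $P_\theta$. By the monotone likelihood ratio property, $H_\theta$ decreases as $\theta$ moves in direction $v$. Hence so does $m(\theta)=\int H_\theta\,dH_0\in[0,1]$.

Suppose that $a$ precedes $b$ in $L\cap G_k$ and that $\|P_a-P_b\|\ge32/n$. This distance equals $H_a(x_*)-H_b(x_*)$ for some $x_*$. On the interval

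$$J=\{x\le x_*:H_a(x)\ge H_a(x_*)-16/n\}$$

we have $H_a-H_b\ge16/n$. By (1), $P_a\{\ell_a>1+k/8\}\le8/n$, so

$$16/n\le P_a\{v\cdot T\in J\}\le e^{1+k/8}P\{v\cdot T\in J\}+8/n .$$

It follows that $m(a)-m(b)\ge128\,n^{-2}e^{-1-k/8}$.

Dividing the range of $m$ into short intervals, we cover $L\cap G_k$ by $Cn^2e^{k/8}$ compact sets of diameter at most $32/n$ in $\|\cdot\|$. Let $a,b$ be the extreme points of one of them. By (5), a gap between $a$ and $b$ satisfies

$$e^{-g/n}\ge\int\min(p_a,p_b)\,dP\ge1-32/n,$$

so $g\le64$. If this set contains a point witnessing $E_k(L)$, then by (4) one of $a,b$ has $\Lambda\ge k-65$ and $Y\ge-164$. At that endpoint $W(\cdot,k-65)\ge1$. Lemma 3 now gives (8).

Put $R(L)=\sum_{k\ge\kappa/2}e^{k/4}1_{E_k(L)}$, where $k$ runs over integers. By (8),

$$ER(L)\le Cn^2e^{-5\kappa/16}e^{-2\lambda^2}\le Cn^{-1}e^{-2\lambda^2}.\tag{9}$$

*The segment to $\hat\theta$.* Fix a sample in the event of the lemma. Abbreviate $P_{u\hat\theta},p_{u\hat\theta},\ell_{u\hat\theta}$ to $P_u,p_u,\ell_u$. Choose $u_0$ with $\Lambda_{u_0}=\kappa$. By (6), $u_0\hat\theta\in G_\kappa$.

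Suppose first that $\|P_u-P_1\|<9/n$ throughout $[u_0/2,1]$. By (4) and (7), $P_{u_0/2}$ is within $C\kappa/n$ of $(P+P_{u_0})/2$. Hence $\|P-P_1\|\le C\kappa/n$ and $W(P,0)\ge1$. By Lemma 3 this has probability at most $Ce^{-2\lambda^2}$.

Otherwise, let $s$ be the largest point of $[u_0/2,1]$ with $\|P_s-P_1\|=9/n$. For $u\in[s,1]$ we have $\Lambda_u\ge\kappa/2$ and $Y(u\hat\theta)\ge-36$. Using (6) and taking $k=\lceil\Lambda_u\rceil$, we get

$$R(L)\ge e^{\Lambda_u/4}\qquad\text{if }u\hat\theta\in L\text{ and }s\le u\le1.\tag{10}$$

*A random line.* Independently of the sample, take independent $X',X''$ with law $P$ and a standard Cauchy variable $\xi$. Let

$$L=\{\theta:\theta\cdot(T(X')-T(X''))=\xi\}.$$

Almost surely this is a line or is empty; in the latter case $R(L)=0$. Write $E'$ for expectation over these new variables. Put $V=\hat\theta\cdot T$ and $\Delta=V(X')-V(X'')$. The value of $u$ at which $u\hat\theta\in L$ has the subprobability density

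$$\rho(u)=E'\frac{|\Delta|}{\pi(1+u^2\Delta^2)} .$$

We claim that

$$\int_s^1e^{\Lambda_u/4}\rho(u)\,du\ge\frac1{\pi e^4n}.\tag{11}$$

Let $\bar V=n^{-1}\sum V(X_i)$ and $m_u=\int V\,dP_u$. Then $m_u\le\bar V$ and $\partial_up_u=(V-m_u)p_u$. Consider the sets

$$A_u=\{\ell_u>2+\Lambda_u/8\}=\Bigl\{V-\bar V>\frac{2+(1/8-1/n)\Lambda_u}u\Bigr\}.$$

They increase with $u$, because $\Lambda_u/u$ is nonincreasing. On $A_u$ we have $\partial_up_u\ge0$. Integrating first in $u$, and then using (1), gives

$$\int_s^1\!\int_{A_u}(\partial_up_u)_+\,dP\,du\le P_1(A_1)\le8/n .$$

On the complement we use Jensen's inequality and the identity $p_u(X'')=p_u(X')e^{-u\Delta}$:

$$\begin{aligned}\int_{A_u^c}(\partial_up_u)_+\,dP&\le E'[\Delta_+\,p_u(X')p_u(X'');\,X'\notin A_u]\\&\le e^{4+\Lambda_u/4}E'[\Delta_+e^{-u\Delta}]\le\pi e^{4+\Lambda_u/4}\rho(u).\end{aligned}$$

The last step uses $e^x\ge1+x^2$ for $x\ge0$. Since

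$$9/n=\|P_1-P_s\|\le\int_s^1\!\int(\partial_up_u)_+\,dP\,du,$$

the claim (11) follows.

By (10) and (11), $E'R(L)\ge c/n$ for every remaining sample. Fubini's theorem, Markov's inequality and (9) complete the proof. $\square$

**LEMMA 5.** $P\{Y(\hat\theta)>0,\ \Lambda(\hat\theta)\le\kappa\}\le C(\log\lambda)e^{-2\lambda^2}$.

**PROOF.** By Lemma 3 we may discard the event $\{W(P,0)\ge1\}$. Fix an integer $1\le k\le\kappa+1$ and consider

$$\mathcal E_k=\{Y(\hat\theta)>0,\ k-1\le\Lambda(\hat\theta)<k,\ W(P,0)<1\}.$$

We shall construct a nonnegative variable $S_k$ that has small expectation and is large on $\mathcal E_k$.

*The lines.* Choose $\theta_1,\theta_2\in G_k$ maximizing $|\det(\theta_1,\theta_2)|$. Write $\theta=\alpha_1\theta_1+\alpha_2\theta_2$. By Cramer's rule, $|\alpha_i|\le1$ for $\theta\in G_k$. Define a linear map and a seminorm on the plane by

$$\nu_\theta=\alpha_1(P_{\theta_1}-P)+\alpha_2(P_{\theta_2}-P),\qquad N(\theta)=4n\zeta\|\nu_\theta\| .$$

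For $\theta\in G_k$,

$$N(\theta)\le6\lambda\sqrt k,\qquad\|P_\theta-P-\nu_\theta\|\le Ck/n.\tag{12}$$

The first bound follows from (1). For the second, use the affine dependence

$$\theta-\alpha_1\theta_1-\alpha_2\theta_2-(1-\alpha_1-\alpha_2)\,0=0 .$$

Its positive coefficients sum to at most 3. Separating positive and negative coefficients and normalizing expresses one point as two convex combinations. Apply (4) and (7) to both.

There are linear functionals $b_1,b_2$ with $\max|b_i|\le N\le2\max|b_i|$. If $N$ is a norm, take the coordinates in a basis of maximal determinant from its unit ball; otherwise one functional suffices. Let $\mathcal L_k$ consist of the lines

$$b_i(\theta)=\pm e^{j/n},\qquad i=1,2,\quad j=0,1,\dots,\lfloor n\log(6\lambda\sqrt k)\rfloor .$$

For each line $L$, cover $L\cap G_k$ by at most $Ck$ segments that have endpoints in $G_k$ and gaps at most 1. To do so, take the chord of $n\psi$ between the extreme points of $L\cap G_k$. The chord minus $n\psi$ is concave, and lies in $[0,Ck]$ by (7). Divide the segment into $Ck$ closed intervals on which this difference varies by at most 1. Then shrink each interval to the convex hull of its intersection with $G_k$.

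*Extrapolated measures.* Put $\varepsilon=1/k$. For an endpoint $v$, let

$$f_v=(\ell_v-1)_+,\qquad M_v=\sum_if_v(X_i),$$

and let $Q_v$ have density proportional to $p_v\exp[\varepsilon\min(\ell_v,1)]$. Considering separately $|\ell_v|\le1$, $\ell_v>1$ and $\ell_v<-1$, we find

$$\bigl|p_ve^{\varepsilon\min(\ell_v,1)}-p_v-\varepsilon(p_v-1)\bigr|\le C\varepsilon(\sqrt{p_v}-1)^2 .$$

By (1), the right side has integral at most $C/n$. The normalizing constant is therefore $1+O(1/n)$, and

$$\|Q_v-P_v-\varepsilon(P_v-P)\|\le C/n,\qquad\Lambda(Q_v)\ge(1+\varepsilon)\Lambda(v)-\varepsilon M_v-C_0.\tag{13}$$

Give each segment $[a,b]$ the weight

$$\sum_{v\in\{a,b\}}\bigl[(1+M_a+M_b)\,W(v,k-1)+k\,W(Q_v,k-1-C_0)\bigr].\tag{14}$$

Let $S_k$ be the total weight of all segments on all lines of $\mathcal L_k$. Since $p_bf_a\le p_af_a+p_bf_b$, (1) gives $n\int(f_a+f_b)\,dP_v\le3k$ for $v=a,b$. By Lemma 3,

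$$ES_k\le Cn\,k^2\log(\lambda k)\,e^{-k-2\lambda^2}.\tag{15}$$

*The weight on $\mathcal E_k$.* Fix a sample in $\mathcal E_k$, and a point $t$ with $Y_t(\hat\theta)>0$. Put

$$A=Y_t(\hat\theta)-Y_t(P),\qquad\tau=\frac1{4k(1+A_+)} .$$

By (1), $A\le3\sqrt{nk}$. Thus $1\le n\tau\le n/4$ for large $n$.

If $N(\hat\theta)\le4$, then (12) would give $W(P,0)\ge1$. So $2<|b_i(\hat\theta)|\le6\lambda\sqrt k$ for some $i$. Consequently at least $\lfloor n\tau\rfloor\ge n\tau/2$ distinct lines of $\mathcal L_k$ contain a point $u\hat\theta$ with $1-\tau\le u\le1$.

By (6), each such point lies in $G_k$, and hence in one of the segments $[a,b]$ of its line. Write it as a convex combination of $a$ and $b$, and denote the corresponding average over $v\in\{a,b\}$ by a bar. Put $z_v=\Lambda(\hat\theta)-\Lambda(v)\ge0$. Apply (4) on $[a,b]$ and on $[0,\hat\theta]$, and use (7) and the concavity of $\Lambda_u$. This gives

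$$\bar z\le(1-u)k+1\le2,\qquad\bigl|\overline{Y_t(v)}-Y_t(\hat\theta)+(1-u)A\bigr|\le C\zeta k.\tag{16}$$

Since $(1-u)A\le1$, the average of $Y(v,k-1)$ is at least $-C(1+\zeta\kappa)$. Thus $W(v,k-1)\ge1$ at one endpoint. Let $M=M_a+M_b$. If $A<6M$, the weight (14) is therefore at least $(1+A_+)/6$.

Suppose instead that $A\ge6M$. By (13), (16) and $u\ge3/4$,

$$\overline{Y_t(Q_v)}\ge\tfrac34\varepsilon A-C(1+\zeta\kappa),\qquad(k-1-C_0-\Lambda(Q_v))_+\le2z_v+\varepsilon M .$$

So the average of $Y(Q_v,k-1-C_0)$ is at least $\varepsilon A/4-C(1+\zeta\kappa)$. At one endpoint, then, $W(Q_v,k-1-C_0)\ge1+\varepsilon A/4$. Again the weight is at least $(1+A_+)/6$.

Adding over the lines, we have on $\mathcal E_k$

$$S_k\ge\frac{n\tau}2\cdot\frac{1+A_+}6=\frac n{48k}.$$

By (15), $P(\mathcal E_k)\le Ck^3\log(\lambda k)\,e^{-k-2\lambda^2}$. Summing over $k$ proves the lemma. $\square$

It remains to show that the logarithm is necessary.

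**PROOF OF THE LOWER BOUND.** Fix $\lambda\ge2$ and let $n\to\infty$. Put

$$J=\lfloor\lambda/2\rfloor,\qquad r=\frac1{16\lambda},\qquad m=2\lambda\sqrt n,\qquad\beta_0=1,\qquad\beta_j=\frac{e^{-j}}{40j}\quad(1\le j\le J).$$

Let $P$ give mass $\beta_j/n$ to the point $x_j=j+2$ for $0\le j\le J$, and spread the remaining mass uniformly over $[0,1]$. Take $U(x)=x$ and

$$T(x)=(0,\operatorname{sgn}(x-\tfrac12))\ \text{ on }[0,1],\qquad T(x_0)=(1,0),\qquad T(x_j)=(r^j,\,m(1+1/j))\quad(j\ge1).$$

Fix $1\le k\le J$. Suppose that exactly one observation equals $x_k$ and that the others lie in $[0,1]$. Suppose also that the sum of $T_2$ over the others lies in $[-m,n/2]$. For large $n$ the sample mean of $T$ is interior to the triangle with vertices $(0,\pm1)$ and $(1,0)$, so $\hat\theta$ exists. We claim that $\hat\theta_2>k/m$.

Let $w_j=nP_{\hat\theta}(x_j)$. The first likelihood equation is $\sum_{j\ge0}w_jr^j=r^k$, so $\sum_{j<k}w_j\le r$. Also $e^{\psi(\hat\theta)}\ge P([0,1])\ge\frac12$. Therefore

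$$\exp[\hat\theta_1r^j-\psi(\hat\theta)]\le\max\{e^{-\psi(\hat\theta)},w_0\}\le2 .$$

If $\hat\theta_2\le k/m$, it follows that $w_j\le2\beta_je^{k+1}$ for $j\ge k$, and so $\sum_{j\ge k}w_j\le1/(4k)$. The second likelihood equation then gives

$$\frac mk\le\sum_iT_2(X_i)\le\frac{nk}m+2m\Bigl(r+\frac1{4k}\Bigr)\le\frac{5m}{8k}.$$

This contradiction proves the claim. Hence $F_{\hat\theta}(t)\le t(1-\tanh(k/m))$ for $0\le t\le\frac12$. Note that $\sqrt n\tanh(k/m)\to\eta$, where $\eta=k/(2\lambda)\le\frac14$.

The probability of one observation at $x_k$ and all others in $[0,1]$ tends to $\beta_k\exp(-\sum_j\beta_j)\ge e^{-2}\beta_k$. Conditionally on this event, $\sqrt n(F_n(t)-t)$ converges on $[0,1]$ to a Brownian bridge $\mathbb B$. The lower limit of the conditional probability of $\{\hat D_n^+>\lambda\}$ is thus at least

$$\Pr\Bigl\{\max_{t\le1/2}(\mathbb B(t)+\eta t)>\lambda,\ \ \mathbb B(\tfrac12)<\lambda-\eta/2\Bigr\}.$$

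Conditioning on $\mathbb B(\frac12)$ and using the reflection principle, we find that this equals

$$\int_{-\infty}^{\lambda-\eta/2}\sqrt{2/\pi}\;e^{-2x^2}e^{-4\lambda(\lambda-x-\eta/2)}\,dx=\Phi(-\eta)\,e^{k-2\lambda^2},$$

where $\Phi$ is the standard normal distribution function. The events for different $k$ are disjoint, so

$$\liminf_nP\{\hat D_n^+>\lambda\}\ge\frac{\Phi(-1/4)}{40e^2}\,e^{-2\lambda^2}\sum_{k=1}^J\frac1k .$$

This completes the proof of Theorem 2. $\square$

## 4. Proof of Theorem 3

We first construct a separate family for each large $n$.

**LEMMA 6.** *For each large $n$ there is a three-parameter family on a finite set, with a distinguished point $o$, having the following property. With probability tending to 1 under the parameter $0$, the estimate $\hat\theta$ exists, the sample frequency of $o$ is at least $1-2n^{-1/2}$, and $P_{\hat\theta}(o)<n^{-1/2}$.*

**PROOF.** Put $\varepsilon=n^{-1/2}$, $r=1/(8n)$ and $N=n^{13n}$. The points are $o$, $b$, $x_1,\dots,x_N$ and $y_1,\dots,y_N$, with

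$$\begin{aligned}T(o)&=(0,0,0),&P(o)&=1-\varepsilon-2n^{-2},\\T(b)&=(0,0,1),&P(b)&=n^{-2},\\T(x_j)&=(r^j,r^{2j},0),&P(x_j)&=\varepsilon/N,\\T(y_j)&=N(r^j,r^{2j},-4n),&P(y_j)&=n^{-2}/N.\end{aligned}$$

With probability tending to 1, the sample contains only $o$ and points $x_j$ with $1<j<N$, contains at least one such $x_j$, and gives $o$ frequency at least $1-2\varepsilon$. In that case the sample mean of $T$ is in the relative interior of the planar polygon spanned by $T(o)$ and the $T(x_j)$. The support has points on both sides of this plane. So the mean is interior to the convex support, and $\hat\theta$ exists.

Suppose that $P_{\hat\theta}(o)\ge\varepsilon$. Then $e^{\psi(\hat\theta)}\le n$, and hence

$$\hat\theta\cdot T(b)\le3\log n,\qquad\hat\theta\cdot T(y_j)\le\log(n^3N).$$

Since $T(x_j)=T(y_j)/N+4nT(b)$, we get $\hat\theta\cdot T(x_j)\le1+12n\log n$. Also $e^{\psi(\hat\theta)}\ge P(o)\ge\frac12$. Therefore, for every $j$,

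$$P_{\hat\theta}(x_j)\le2e\,n^{12n}/N\le1/(4n).$$

The third likelihood equation gives

$$N\sum_jP_{\hat\theta}(y_j)=P_{\hat\theta}(b)/(4n)\le1/(4n).$$

Let $i$ be the smallest index such that $x_i$ is observed, and put $f=2r^{-i}T_1-r^{-2i}T_2$. Then $f(x_j)=1-(1-r^{j-i})^2$. This equals 1 for $j=i$, lies in $(0,2r]$ for $j>i$, and is negative for $j<i$. Moreover $f(y_j)\le N$ and $f(o)=f(b)=0$. The likelihood equations now yield

$$\frac1n\le\frac1n\sum_lf(X_l)=\int f\,dP_{\hat\theta}\le\frac1{4n}+2r+\frac1{4n}=\frac3{4n},$$

which is impossible. $\square$

We now join these families into one. Denote the $n$th by $(P^{(n)},T^{(n)})$. Only finitely many samples occur in the event of Lemma 6, so their estimates lie in an open ball about $0$, of radius $\rho_n$ say. List the sample spaces consecutively as blocks of positive integers, with $o$ first in each block.

Let $e_1=(1,0,0)$, and let $a_n$ be an increasing sequence to be chosen. Starting from zero at the first block, define

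$$s_{n+1}=s_n+\rho_n+\rho_{n+1}+2,\qquad c_{n+1}=c_n+(s_n+\rho_n+1)(a_{n+1}-a_n).$$

On block $n$ put

$$T=T^{(n)}+a_ne_1,\qquad d\mu=\exp(-c_n-s_ne_1\cdot T^{(n)})\,dP^{(n)} .$$

At parameter $\theta$, block $j$ has unnormalized mass

$$\exp(\theta_1a_j-c_j)\int\exp[(\theta-s_je_1)\cdot T^{(j)}]\,dP^{(j)}.\tag{17}$$

Take $\theta=s_ne_1+h$ with $|h|\le\rho_n$. The slopes $(c_{j+1}-c_j)/(a_{j+1}-a_j)$ are at least $\theta_1+1$ for $j\ge n$, and at most $\theta_1-1$ for $j<n$. Thus the first factor in (17) is at most $e^{-|a_j-a_n|}$ times its value for block $n$. The corresponding ratio of integrals is bounded by a number that depends only on $\max(j,n)$, and not on the sequence $(a_n)$.

Let $\eta_n>0$ be prescribed. If the increments of $(a_n)$ grow fast enough, the blocks other than $n$ have total probability at most $\eta_n$ whenever $|h|\le\rho_n$. Because $s_j\to\infty$, fast enough growth also makes (17) summable for every $\theta\in\mathbb R^3$.

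Conditionally on block $n$, the law $P_{s_ne_1+h}$ is the member of the $n$th family with parameter $h$. For a sample of size $n$ from that block, the two log likelihoods differ by $O(n\eta_n)$, uniformly on $|h|\le\rho_n$. Both are strictly concave. So for $\eta_n$ small enough, on each of the finitely many relevant samples, the new estimate exists and its fitted law is within $n^{-1/2}$ of the old one in $\|\cdot\|$.

Take also $\eta_n\le n^{-2}$. Under the parameter $s_ne_1$, with probability tending to 1, we then have $F_n-F_{\hat\theta}\ge1-4n^{-1/2}$ at the first point of block $n$. This proves Theorem 3. $\square$

## 5. Concluding remarks

(i) By Theorem 1, the test that rejects when $\sqrt n\sup_t|F_n(t)-F_{\hat\theta}(t)|$ exceeds $\{\frac12\log(128/\alpha)\}^{1/2}$ has level at most $\alpha$, for every one-parameter exponential family and every $n$. Theorem 2 shows that universal critical values also exist for two parameters. They apply, for instance, to the normal, gamma, beta and inverse Gaussian families over their whole parameter spaces. In the family of Theorem 3, every fixed critical value gives a test whose size tends to 1.

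(ii) The constant 64 has not been optimized. If $T(x)=U(x)=x$ and the density is log-concave, it can be replaced by $e$, even conditionally on $S=\sum X_i$. This follows from a familiar monotonicity argument for removing a conditioning. Fix $s$ and $\theta$ with $E_\theta S=s$, and put

$$h(y)=P_\theta\{\sup_t(F_n(t)-F_\theta(t))>\zeta\mid S=y\}.$$

Efron (1965) proved that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise monotone function given the sum is monotone in the same direction. Thus $h$ is nonincreasing. A variable with a log-concave density falls below its mean with probability at least $1/e$ (Grünbaum, 1960). Hence

$$h(s)/e\le E_\theta[h(S);\,S\le s]\le e^{-2\lambda^2}.$$

By sufficiency, $h(s)$ is the conditional probability of $\{\hat D_n^+>\lambda\}$ given $S=s$ under every parameter.

(iii) Theorems 1 and 2, combined with (2), show that for $d\le2$ the fitted distribution, when it exists, is $\sqrt n$-consistent in the Kolmogorov distance, uniformly over all families and parameters. In the family of Theorem 3 it is not even uniformly consistent, although the usual asymptotic theory holds at each fixed $\theta$.

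(iv) The dimension enters the proof of Theorem 2 through the lines. A line carries a family with monotone likelihood ratio, which can be covered economically without any regularity assumption. In the plane, a line also separates $0$ from the points beyond it. In three dimensions separation requires a plane, and Theorem 3 shows that no substitute for the argument exists there.
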